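# Discarding blocks from symmetric sum-of-squares certificates on the hypercube: the De Klerk–Laurent constant needs depth five

Claude

*Autonomous unpublished manuscript*

**Abstract.** For even $n$, let $C_n$ be the least constant such that $x_1\cdots x_n+C_n$ has a degree-$n$ certificate in the quadratic module of $[0,1]^n$. After symmetry reduction, $C_n$ is the value of a semidefinite program with blocks indexed by partitions. We ask which blocks can be discarded, and keep only the partitions whose first row has length at least $n-w$. Up to logarithmic factors, the optimal constant is then $n^{-1}$ for $w=1,2$ and $n^{-3}$ for $w=3,4$. For $w=5$, which leaves 31 blocks, it is asymptotic to $C_n$. Moreover $C_n\sim\kappa n^{-4}$, where $\kappa>0$ is determined by the same problem in two variables.

## 1 Introduction

Let $g_i=x_i-x_i^2$. For even $r$, the truncated quadratic module $M_{n,r}$ consists of the polynomials $\sigma_0+\sum_{i=1}^n\sigma_ig_i$, where the $\sigma_i$ are sums of squares and every term has degree at most $r$. Write $C_{n,r}$ for the least $C$ with $x_1\cdots x_n+C\in M_{n,r}$, and put $C_n=C_{n,n}$ for even $n$.

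De Klerk and Laurent [4] conjectured that $C_n=1/(n(n+2))$, and Polak [11] refuted this for $n=8$. Following [5], he reduces the problem to a semidefinite program (SDP) with a block $Q_\lambda$ for each $\lambda\vdash n$ and a block $R_\mu$ for each $\mu\vdash n-1$. The former describe $\sigma_0$. The latter describe $\sigma_n$, of which the other multipliers are translates. He then finds by experiment that most blocks can be set to zero.

Can a bounded number of blocks do the work of all of them as $n$ grows? Define the *depth* of $Q_\lambda$ as $n-\lambda_1$, and that of $R_\mu$ as $n-\mu_1$. Let $C_n^{[w]}\ge C_n$ be the value of the SDP restricted to blocks of depth at most $w$.

**Theorem 1.1.** *The following hold as $n$ and $r$ tend to infinity through even values.*

1. *For $w=1,2$:* $\quad\dfrac{1-o(1)}{e\,n\log n}\le C_n^{[w]}\le\dfrac{(\log n)^{O(1)}}{n}$.
2. *For $w=3,4$:* $\quad\dfrac{2-o(1)}{e\,n^3\log n}\le C_n^{[w]}\le\dfrac{(\log n)^{O(1)}}{n^3}$.
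3. *The limit $\kappa=\lim r^4C_{2,r}$ exists, $0<\kappa<\infty$, and*
$$C_n^{[5]}\sim C_n\sim\kappa\,n^{-4}.$$

So for large $n$, three is the least depth that certifies the bound $1/(n(n+2))$, and five is the least depth that loses nothing asymptotically. Depth five leaves 19 blocks $Q_\lambda$ and 12 blocks $R_\mu$, although their sizes grow with $n$. We do not determine the logarithmic factors in parts 1 and 2.

**Motivation.** When the degree is fixed, only boundedly many blocks occur at all; see Raymond, Saunderson, Singh and Thomas [12]. Here the degree is $n$, and blocks of every depth up to $n/2$ occur. The closest earlier work is Polak's observation that for $n\le12$ the two-row blocks $Q_\lambda$ and the trivial block $R_{(n-1)}$ suffice numerically.

For the unrestricted constant, De Klerk and Laurent proved $C_n\le1$. Baldi and Slot [1] obtained a lower bound of order $n^{-8}$ by restricting to two variables. Blomenhofer et al. [3] established the sharp rate $r^{-4}$ on the hypercube for a fixed polynomial in a fixed number of variables. Their results give $C_{2,r}=\Theta(r^{-4})$, but no upper bound when $n=r$. Part 3 gives an asymptotic formula in that regime and attains it with 31 blocks.

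**Contribution.** The lower bounds use Grigoriev's knapsack functional [7]: bounded depth cannot exclude a fractional number of vanishing coordinates. The main work is in the upper bounds, where $x_1\cdots x_n$ already uses all the available degree. We first free part of the degree by a contraction estimate. We then round a dual solution to measures on $[0,1]$, and estimate the product on those measures by contour integration. The rounding uses reweighting, as in [2], with needle polynomials, as in [13]. Positivity of polynomials in the moments of a measure is studied in general in [8].

**Structure.** Section 2 describes bounded depth and proves the lower bounds in parts 1 and 2. Section 3 develops the rounding, and Section 4 frees the degree. Section 5 proves the upper bounds. Section 6 treats two variables and completes the proof, and Section 7 lists open questions.

## 2 Certificates of bounded depth

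Throughout, $n=2d$, $\ell=\log n$, $y_i=1-x_i$ and $|y|=\sum_{i=1}^ny_i$. We write $\tilde O(X)$ for a quantity bounded by $X\ell^{O(1)}$, and $c$ for positive absolute constants. Degrees are rounded to integers without comment. The falling factorial is $(t)_j$, and $T_k,U_k$ are the Chebyshev polynomials.

We use the Markov–Lukács theorem freely. We also use Bernstein's theorem: a holomorphic function bounded by $M$ in the Bernstein ellipse with parameter $\rho$ is, on the underlying interval, within $2M\rho^{-k}/(\rho-1)$ of a polynomial of degree $k$.

For $S\subseteq[n]$, let $\mathcal A_S$ be the algebra of polynomials that are symmetric in the variables outside $S$. Let $M^{[w]}$ be the cone generated by the polynomials $f^2$ and $g_if^2$ of degree at most $n$, where $f\in\mathcal A_S$, $i\in S$ and $|S|\le w$.

**Proposition 2.1.** *A symmetric polynomial has a degree-$n$ certificate using only blocks of depth at most $w$ if and only if it lies in $M^{[w]}$.*

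*Proof.* By Young's rule, the Specht module of shape $\lambda$ has a nonzero $S_{n-w}$-fixed vector exactly when $\lambda_1\ge n-w$. So for $|S|\le w$, an element $f\in\mathcal A_S$ has only such isotypic components, and the symmetrization of $f^2$ uses only their blocks.

Conversely, the block $Q_\lambda$ is generated by the symmetrizations of $f^2$, with $f$ in an irreducible submodule of shape $\lambda$. By Schur orthogonality, all nonzero $f$ in one such submodule give the same symmetrization up to a positive factor. If $\lambda_1\ge n-w$, we may therefore choose $f$ fixed by $S_{n-w}$. The same argument with $S_{n-1}$ applies to $g_nf^2$ and $R_\mu$. ∎

### 2.1 Lower bounds

The following computation is related to Blekherman's description of symmetrized Boolean squares; see [9].

**Proposition 2.2.** *For real $t\in[w-1,n-w+1]$, we have $C_n^{[w]}\ge-\prod_{k=1}^n(1-t/k)$.*

*Proof.* Let $L_t(p)$ be the polynomial in $t$ of degree at most $n$ that equals, for $t=0,\dots,n$, the mean of $p$ over $\{y\in\{0,1\}^n:|y|=t\}$. Then $L_t(1)=1$, $L_t(g_if^2)=0$ and $L_t(x_1\cdots x_n)=\prod_k(1-t/k)$.

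Let $f\in\mathcal A_S$ have degree at most $d$, with $|S|=w$. On Boolean points $f=F(y_S,|y|)$ with $\deg F\le d$, and
$$L_t(f^2)=\sum_{b\in\{0,1\}^S}\frac{(t)_{|b|}(n-t)_{w-|b|}}{(n)_w}\,F(b,t)^2.$$
Indeed, both sides agree for $t=0,\dots,n$. The right side also has degree at most $n$, since the weights send a monomial in $j$ of the $b_i$ to $(t)_j/(n)_j$. For the stated $t$ the weights are nonnegative, so $L_t\ge0$ on $M^{[w]}$. ∎

For bounded nonintegral $t$, the product is $(1+o(1))n^{-t}/\Gamma(1-t)$, uniformly. Taking $t=1+1/\ell$ and $t=3+1/\ell$ gives the lower bounds in parts 1 and 2.

**Example 2.3.** Taking $t=3/2$ gives $C_8^{[2]}\ge429/32768>1/80$. This proves Polak's numerical observation that his counterexample fails without the block $Q_{(5,3)}$.

### 2.2 States

A *state* is a linear functional $L$ on $\mathbb R[x]_{\le n}$ that is nonnegative on $M^{[w]}$, satisfies $L(1)=1$, and is positive on nonzero squares of symmetric polynomials. The cone $M^{[w]}$ is closed, because a bound on a certificate over the cube bounds its Gram matrices. Separating, and adding a small multiple of Lebesgue measure, gives
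$$C_n^{[w]}=\sup_L\,-L(x_1\cdots x_n).$$
From now on $1\le w\le5$, $n$ is large and $L$ is a state. All estimates are uniform in $L$. We extend $L$ complex-linearly and put $\|f\|=L(|f|^2)^{1/2}$, a Hilbert seminorm on the polynomials of degree at most $d$ in each $\mathcal A_S$ with $|S|\le w$.

An *$S$-statistic* is a polynomial
$$\xi=\text{const}+\sum_{i\in S}\phi_i(y_i)+\sum_{i\notin S}\phi(y_i),\qquad\phi(0)=0.$$

**Lemma 2.4.** *Let $|S|\le w-1$ and $f\in\mathcal A_S$. Then $L(f^2\phi(y_i))\ge0$ for every $i$ and every $\phi\ge0$ on $[0,1]$, provided the degree is at most $n$. If $\xi$ is an $S$-statistic with range $I$ on the cube, then*
$$L(f^2u(\xi))\ge0\ \text{ for $u\ge0$ on }I,\qquad\|u(\xi)f\|\le\max_I|u|\cdot\|f\|\ \text{ for any }u,$$
*provided the degree of the argument of $L$ is at most $n-\deg\xi$.*

*Proof.* The first claim is Markov–Lukács together with $f\in\mathcal A_{S\cup\{i\}}$. If $I=[a,b]$, then $\xi-a$ and $b-\xi$ are sums of univariate polynomials nonnegative on $[0,1]$. Now write $u=\sigma_0+(t-a)\sigma_1+(b-t)\sigma_2$. For the last claim use $\max_I|u|^2-|u|^2$. ∎

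## 3 Rounding to measures

We evaluate an $S$-statistic at a pair $(y_S,\nu)$, with $\nu$ a measure on $[0,1]$, by replacing its last sum with $\int\phi\,d\nu$. Put $p_k=\int y^kd\nu$, and let
$$\mathcal D=\{\nu\ge0:\ \nu([0,1])\le n,\ p_1\le4\ell^2\}.$$

For $0<\delta\le1$, let $q=q_{r,\delta}$ be the multiple of $T_r(1+(\delta^2-t^2)/64)$ with $\int_{-\delta}^\delta q^2=1$. The growth of $T_r$ outside $[-1,1]$ gives
$$q(t)^2\le4\delta^{-1}e^{-c\delta r}\qquad(\delta\le|t|\le8).\tag{1}$$
Take $r=n/\ell$ and $\delta=\ell/(4\sqrt n)$, and integrate $q(v-a)^2$ over $|a|\le\ell\sqrt{2/n}$. The result is a polynomial in $nv^2$. After a slight rescaling we obtain a polynomial $\chi$ of degree at most $2n/\ell$ with
$$0\le\chi\le1\text{ on }[0,n],\quad\chi\ge1-e^{-c\sqrt n}\text{ on }[0,\ell^2],\quad\chi\le e^{-c\sqrt n}\text{ on }[3\ell^2,n].\tag{2}$$
We abbreviate $\chi(|y|)$ to $\chi$.

### 3.1 The rounding lemma

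**Lemma 3.1.** *Let $|S|\le w-1$ and $\sqrt n\le D\le n^{0.9}$. Let $\xi_1,\dots,\xi_m$ be $S$-statistics of degree at most $D$, and let $\mathcal K$ be the convex hull of $\xi([0,1]^S\times\mathcal D)$. Let $F$ be a polynomial of degree at most $J$ with $0\le F\le1$ on $\mathcal K$, where $m,J=\tilde O(1)$. If $h\in\mathcal A_S$ has degree at most $n/10$ and $\|h\|\le2$, then*
$$L(\chi^2h^2F(\xi))\ge-\tilde O(D^2/n^2)\,\|\chi h\|^2-e^{-\ell^2}.$$

Taking $h=1$ and rescaling, every $F$ of degree $\tilde O(1)$ therefore satisfies
$$|L(\chi^2F(\xi))|\le2\max_{\mathcal K}|F|.\tag{3}$$

*Proof.* *Normalization.* An affine relation among the $\xi_b$ that holds on $\mathcal K$ holds identically, by scaling $\nu$. So we may assume that $\mathcal K$ has interior. By John's theorem, after an affine change of coordinates, $B(0,1/m)\subseteq\mathcal K\subseteq B(0,1)$.

Markov's inequality for convex bodies [14] states that $|\nabla F|\le4J^2\max_{\mathcal K}|F|/\mathrm{width}(\mathcal K)$ on $\mathcal K$. Hence at each point of $\mathcal K$, the Taylor coefficients of $F$ of order $j$ have absolute sum at most $B^j$, with $B=\tilde O(1)$. Scaling $\nu$ into $\mathcal D$ shows that $|\xi_b|\le1+|y|/(2\ell^2)$ on the cube.

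Put $L'(f)=L(\chi^2h^2f)$ and $r=n/(Dm\ell^3)$, so that $n^{O(mr)}=e^{o(\sqrt n)}$. Let $f$ be a polynomial in $\xi$ of degree $O(mr)$ with coefficients $n^{O(mr)}$. Lemma 2.4 gives $\|hf\|\le e^{o(\sqrt n)}$, and then (2) gives
$$L'\big(f^2(3\ell^2-|y|)\big)\ge-e^{-c\sqrt n}.\tag{4}$$
Since $3\pm\xi_b\ge(3\ell^2-|y|)/(2\ell^2)$ on the cube, the same bound holds for $L'(f^2(3\pm\xi_b))$. By Markov–Lukács it holds for $L'(f^2u(\xi_b))$ whenever $u\ge0$ on $[-3,3]$ and $u$ obeys the same degree and coefficient bounds. So, up to such errors, we may apply inequalities valid on $[-3,3]$ to one $\xi_b$ at a time.

*Decomposition.* For a large constant $A$, put $\delta=\ell^A/r$, $\tau=\exp(-\ell^{A-1})$ and $q=q_{r,\delta}$. For $a\in[-4,4]^m$ define
$$L_a(f)=L'\Big(f\prod_bq(\xi_b-a_b)^2\Big).$$
For $|t|\le3$ and $|s|\le4$ we have $q(t-s)^2\le n^{O(1)}$. By (1), with $\tau_1=O(ne^{-c\ell^A})$,
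$$\Big|\int_{-4}^4q(t-s)^2ds-1\Big|\le\tau_1,\qquad q(t-s)^2(t-s)^{2j}\le\delta^{2j}q(t-s)^2+49^j\tau_1.$$
Apply these one variable at a time, using Cauchy–Schwarz. The errors are multiplied by at most $n^{O(m+J)}$, which does not depend on $A$. For large $A$ and $|\alpha|\le J$, we obtain
$$\Big|\int L_a(\xi^\alpha)\,da-L'(\xi^\alpha)\Big|\le\tau,\qquad L_a\big((\xi-a)^{2\alpha}\big)\le\delta^{2|\alpha|}L_a(1)+\tau.$$
The points $a$ with $L_a(1)\le\sqrt\tau$ contribute at most $\sqrt\tau\,n^{O(m+J)}$ in absolute value to $\int L_a(F)\,da$.

*The remaining points.* Suppose $L_a(1)>\sqrt\tau$, and put $\bar\xi=L_a(\xi)/L_a(1)$. Cauchy–Schwarz gives $|L_a((\xi-a)^\alpha)|\le2\delta^{|\alpha|}L_a(1)$, and hence
$$|L_a((\xi-\bar\xi)^\alpha)|\le2(3\delta)^{|\alpha|}L_a(1).$$
By Lemma 2.4, the functional $\phi\mapsto L_a(\phi(y_i))/L_a(1)$ on polynomials of degree at most $D$ is integration against a probability measure $\nu_i$ on $[0,1]$. By (4), $\sum_{i\notin S}\nu_i\in\mathcal D$. Hence $\bar\xi\in\mathcal K$.

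In the Taylor expansion of $F$ at $\bar\xi$, the linear term has mean zero. Therefore
$$L_a(F)\ge\big(F(\bar\xi)-O(B^2\delta^2)\big)L_a(1)\ge-\tilde O(D^2/n^2)L_a(1).$$
Integrating over $a$ proves the lemma. ∎

### 3.2 Tame series

Let $\Lambda_j=\mathbb R[[y_1,\dots,y_j,p_1,p_2,\dots]]$. We call $y_1,\dots,y_j$ the *marks*. For $n\le N\le n^{1.7}$, put $\rho=1+1/(2N)$. Let $|F|_{N,B}$ be obtained from $F\in\Lambda_j$ by taking absolute values of the coefficients and substituting $y_i=\rho$, $p_k=B\rho^k$.

We call $F$, which depends on $n$, *$N$-tame* if $|F|_{N,B}\le\exp\tilde O(1)$ whenever $B=\tilde O(1)$. Such a series converges on the *extended domain*, where the marks lie in $[0,1]$ and $\nu$ is a signed measure with $\int y\,d|\nu|\le5\ell^2$. Tameness is preserved by sums, by products, and by the operator
$$(\Sigma F)(y_1,\dots,y_{j-1};\nu)=\int y\,F(y_1,\dots,y_{j-1},y;\nu-\delta_y)\,d\nu(y).$$
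At $\nu=\sum_i\delta_{y_i}$, the value $\Sigma^jF$ is a sum over ordered $j$-tuples of distinct indices. Each term is $y_{i_1}\cdots y_{i_j}$ times $F$, with these coordinates as marks and the others as the measure.

**Lemma 3.2.** *Let $F\in\Lambda_j$ be $N$-tame and let $A$ be a constant. There are a univariate polynomial $\vartheta$ of degree $\tilde O(\sqrt N)$, and a polynomial $f$ of degree $\tilde O(1)$ in $\vartheta(y_1),\dots,\vartheta(y_j)$ and the integrals $\int y\vartheta^bd\nu$ with $b\le\tilde O(1)$, such that $|F-f|\le\exp(-\ell^A)$ on the extended domain.*

*Proof.* Delete the monomials with more than $J$ factors $p_k$, and those of degree above $NJ$, where $p_k$ has degree $k$. This costs at most $(2^{-J}+\rho^{-NJ})|F|_{N,10\ell^2}$, which is small enough for a suitable $J=\tilde O(1)$. It remains to approximate each $y^k$ with $k\le NJ$ on $[0,1]$, to any accuracy $\exp(-\ell^{A'})$, by a polynomial of degree $\tilde O(1)$ in $\vartheta$.

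Put $\zeta=1-1/N$ and $v=\log(1-\zeta y)\in[-\log N,0]$. Then $y^k=\zeta^{-k}(1-e^v)^k$. As a function of $v$, this is bounded by $e^{2J}$ on $\{\operatorname{Re}v\le\frac12,\ |\operatorname{Im}v|\le\frac12\}$. Bernstein's theorem approximates it in degree $\tilde O(1)$ on $[-\log N-\frac18,\frac18]$. The same theorem approximates $v$ to any accuracy $\exp(-\ell^{A''})$ by a polynomial $\vartheta(y)$ of degree $\tilde O(\sqrt N)$. ∎

Call a polynomial *small* if it has degree $\tilde O(1)$ in $\tilde O(1)$ many $\emptyset$-statistics, each of degree at most $n^{0.9}$. For tame $F\in\Lambda_0$, choose a small $f$ within $O(n^{-20})$ of $F$ on $\mathcal D$, and put
$$\hat L(F)=L(\chi^2f).$$
By (3), $\hat L(F)$ is well defined up to $O(n^{-20})$. It is also linear, up to $\tilde O(n^{-20})$, on sums of $\tilde O(1)$ uniformly tame terms with bounded coefficients. These errors will not matter.

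**Proposition 3.3.** *Let $F\in\Lambda_j$ be $N$-tame.*

*(a) If $j\le w-1$ and $-\varepsilon\le F\le M$ on $[0,1]^j\times\mathcal D$, with $0\le\varepsilon,M\le\tilde O(1)$, then*
$$\hat L(\Sigma^jF)\ge-\tilde O(\varepsilon+MN/n^2+n^{-10}).$$

*(b) If $j\le w$ and $s(x_1,\dots,x_j)\in M_{j,r}$ is tame of degree at most two, with $r\le n-5n/\ell$, then*
$$\hat L\big(\Sigma^j(y_1\cdots y_j\,sF^2)\big)\ge-n^{-10}.$$

*Proof.* Take $f$ from Lemma 3.2 with $A$ large. Then $\Sigma^jf$ is small and approximates $\Sigma^jF$ on $\mathcal D$, and likewise for the expression in (b). In (b), every term of $\chi^2\Sigma^j(y_1\cdots y_j\,sf^2)$ lies in $M^{[w]}$, which proves the claim.

For (a), write $\Sigma^jf=\sum_Sf_S\prod_{i\in S}y_i$, with $S$ running over ordered $j$-tuples. Approximate $\sqrt{y+1/n}$ and $y/(y+1/n)$ within $O(n^{-20})$ by polynomials $h$ and $v$ of degree $\tilde O(\sqrt n)$, with $0\le v\le1$ on $[0,1]$. Put $h_S=\prod_{i\in S}h(y_i)$ and $v_S=\prod_{i\in S}v(y_i)$.

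Replacing $\prod_{i\in S}y_i$ by $h_S^2v_S$ costs $\tilde O(n^{-20})$ per tuple. This follows from (3), with $y_i$ and $h(y_i)^2v(y_i)-y_i$ as additional statistics.

Now use the statistics $v(y_i)$, $\vartheta(y_i)$ for $i\in S$, and the integrals in $f$. Their convex hull lies in the product of the ranges of the $v(y_i)$, the ranges of the $\vartheta(y_i)$, and the convex image of $\mathcal D$. On this product, $0\le v_Sf_S+\varepsilon'\le M+2\varepsilon'$, where $\varepsilon'=\varepsilon+n^{-20}$. Lemma 3.1 gives
$$L(\chi^2h_S^2v_Sf_S)\ge-\tilde O(\varepsilon'+MN/n^2)\|\chi h_S\|^2-\tilde O(e^{-\ell^2}).$$
Finally, $\sum_S\|\chi h_S\|^2\le L\big(\chi^2(\sum_ih(y_i)^2)^j\big)=\tilde O(1)$ by (3). ∎

### 3.3 The product on measures

Define
$$E(z)=\exp\int\log(1-zy)\,d\nu=\sum_ka_kz^k,\qquad P_k(z)=\sum_{l\le k}a_lz^l,\qquad P_k=P_k(1).$$
At a point of the cube, $P_n=x_1\cdots x_n$ and $a_n=y_1\cdots y_n$. For $k\le2N$ and $z\in[0,1]$, both $a_k$ and $P_k(z)$ are $N$-tame, since $|a_k|_{N,B}=\rho^k\binom{B+k-1}k$. From $\Sigma E=-E'$ we get
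$$\Sigma^ja_{k-j}=(-1)^j(k)_j\,a_k,\tag{5}$$
where $a_{k-j}$ is regarded as an element of $\Lambda_j$.

**Lemma 3.4.** *For $\nu\in\mathcal D$, $k\ge n/2$ and $z\in[0,1]$,*
$$-1/k\le a_k\le1/k^2,\qquad-1/k\le P_k(z)\le O(1).$$

*Proof.* By continuity we may assume that $\nu$ has finite support. The function $E$ is holomorphic off $[1,\infty)$, and $|E(z)|\le e^{8\ell^2}$ for $|z|\le2$. With $m(t)=\nu((1/t,1])$, a keyhole contour gives
$$a_k=-\frac1\pi\int_1^2\sin(\pi m(t))\,|E(t)|\,t^{-k-1}dt+O(2^{-k}e^{8\ell^2}).$$
Here $|E(t)|\le(t-1)^{m(t)}\le1$, and the sine is negative only when $m(t)>1$. This proves both bounds on $a_k$. For $z<1$, it follows that $P_k(z)=E(z)-\sum_{l>k}a_lz^l\ge-1/k$. The case $z=1$ follows by continuity.

For the upper bound we may assume $z=1$, by pushing $\nu$ forward under $y\mapsto zy$. Integrate $E(z)/((1-z)z^{k+1})$ over the two segments $1-1/k+te^{\pm i\pi/4}$, $0\le t\le\frac12$, joined by an arc centred at $0$. The arc contributes $o(1)$. On the segments, $|E|\le1$, $|1-z|\ge c/k$ and $|z|^{-k-1}=O(e^{-ckt})$. So they contribute $O(1)$. ∎

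## 4 Localization at two vertices

We cannot multiply $x_1\cdots x_n$ by $\chi^2$, because its degree is already $n$. This section removes that obstacle. The reflected state $L^*(f)=L(f(1-x))$ will account for the opposite vertex.

Put $z_i=2x_i-1$. Call $\eta(s,z)=\sum_l\eta_l(z)s^l$ *admissible* if:

- each $\eta_l$ is a complex polynomial of degree at most $l$, and $\sum_l\max_{[-1,1]}|\eta_l|<\infty$;
- $\operatorname{Re}\eta\le0$ for $|s|=1$ and $z\in[-1,1]$.

We then also call $H(s)=\sum_i\eta(s,z_i)$ admissible. Let $V_k$ be the space of complex symmetric polynomials of degree at most $k$. Put $d_k=\min(k,n-k)$ and
$$\|f\|_k=\max\{|L(fv)|:v\in V_{d_k},\ \|v\|\le1\}.$$

**Lemma 4.1.** *If $H$ is admissible, $k\le n$ and $f\in V_k$, then $|L(f\cdot[s^{n-k}]e^H)|\le\|f\|_k$.*

*Proof.* Consider the algebra $\bigoplus_{k=0}^nV_ks^k$ with $s^{n+1}=0$. The spaces $I_k=\{f\in V_k:L(fV_{n-k})=0\}$ form an ideal, and $V_k=V_{d_k}\oplus I_k$. So the quotient is the orthogonal sum $\mathcal H=\bigoplus_kV_{d_k}s^k$. The class of $fs^k$ has norm $\|f\|_k$, and
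$$L(f\cdot[s^{n-k}]e^H)=\langle e^Hfs^k,s^n\rangle.$$
It suffices to show that $\operatorname{Re}\langle Hv,v\rangle\le0$ on $\mathcal H$, since then $e^H$ is a contraction.

For $v=\sum v_ks^k\in\mathcal H$,
$$-2\operatorname{Re}\langle Hv,v\rangle=\sum_iL\Big(\sum_{k,k'}\bar v_k\,\Theta_{kk'}(z_i)\,v_{k'}\Big),$$
where $\Theta(z)$ is the Toeplitz matrix with symbol $-2\operatorname{Re}\eta(\cdot,z)$. It is positive semidefinite on $[-1,1]$. With $\delta_k=d-d_k=|d-k|$, we have
$$\deg\Theta_{kk'}\le|k-k'|\le\delta_k+\delta_{k'}.$$

Substitute $z=(1-t^2)/(1+t^2)$, and multiply entry $(k,k')$ by $(1+t^2)^{\delta_k+\delta_{k'}}$. This gives an even matrix polynomial that is positive semidefinite on $\mathbb R$. Every matrix polynomial positive semidefinite on $\mathbb R$ factors as $C^*C$ with $C$ a matrix polynomial [6]. Column $k$ of $C$ has degree at most $2\delta_k$. Splitting $C$ into even and odd parts and undoing the substitution gives
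$$\Theta=A^*A+(1-z^2)B^*B,$$
where column $k$ of $A$ has degree at most $\delta_k$ and column $k$ of $B$ has degree at most $\delta_k-1$.

Since $\deg v_k\le d-\delta_k$ and $1-z_i^2=4g_i$, each argument of $L$ above lies in $M^{[1]}$. ∎

**Proposition 4.2.** *We have $L(x_1\cdots x_n)=\hat L(P_n)+\widehat{L^*}(a_n)+O(n^{-10})$.*

*Proof.* Put $\beta=e^{-1/\sqrt n}$ and
$$\eta(s,z)=\log\frac{1+2\beta zs+\beta^2s^2}{4\beta}-\frac{sz-1}2-\frac{c_0}n.$$
We have $\log(1+2zs+s^2)=-2\sum_{l\ge1}(-s)^lT_l(z)/l$. For $s=e^{i\theta}$,
$$\Big|\frac{1+2\beta zs+\beta^2s^2}{4\beta}\Big|^2=\frac{(z+\cos\theta)^2}4+O(1/n)\le e^{z\cos\theta-1}+O(1/n),$$
because $|z+\cos\theta|\le1+z\cos\theta$. So for a suitable constant $c_0$, the series $\eta$ is admissible, with $\operatorname{Re}\eta\le-1/n$.

The polynomial $\prod_i(1+2z_is+s^2)/4$ is palindromic of degree $2n$, and equals $x_1\cdots x_n$ at $s=1$. With $\bar z=\frac1n\sum_iz_i$, this gives
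$$x_1\cdots x_n=[s^n]\,\Omega We^H,\qquad\Omega=e^{c_0}\frac{1+\beta s}{1-\beta s},\qquad W=e^{n(s\bar z-1)/2}.\tag{6}$$
The coefficients of $\Omega$ have absolute sum $O(\sqrt n)$. We modify (6) in five steps, each of which changes the value of $L$ by $O(n^{-10})$.

*Step 1: freeing degree.* Let $K$ be Poisson with mean $n/2$, and let $Y$ be a sum of $K$ independent random signs. As in Newman and Rivlin [10], $W=\mathbb E[s^KT_{|Y|}(\bar z)]$. Let $W_0$ be this expectation restricted to the event $\{K\ge n/4,\ |Y|\le n/20\}$, whose complement has probability at most $e^{-cn}$.

We claim that $\|T_j(\bar z)\|_k\le3$ for $j\le k\le n$. The identities
$$1-T_b^2=(1-\bar z^2)U_{b-1}^2,\qquad1-\bar z^2=\frac1n\sum_i\big(4g_i+(z_i-\bar z)^2\big)$$
show that $\|T_bv\|\le\|v\|$ whenever $b+\deg v\le d$. This settles $j\le d$. For $j>d$, use $T_j=2T_dT_{j-d}-T_{n-j}$ and Cauchy–Schwarz. By Lemma 4.1, we may therefore replace $W$ by $W_0$.

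Let $G(s)$ be a polynomial in $s$ with coefficients in $V_{n/5}$. The coefficients of $\Omega W_0G$ have degree at most $n/4$ and vanish below $s^{n/4}$. So for every admissible $H'$, Lemma 4.1 and Cauchy's formula give
$$|L([s^n]\,\Omega W_0Ge^{H'})|\le O(n^2)\max_{|s|=1}\|W_0(s)G(s)\|.\tag{7}$$
Moreover, for $|s|=1$ and $\bar z\in[-1,1]$, we have $|W_0|\le1$ and
$$|W_0|\le e^{n(\bar z\operatorname{Re}s-1)/2}+e^{-cn}.\tag{8}$$

*Step 2: truncating $\eta$.* Let $\tilde\eta$ consist of the terms of $\eta$ with $l\le D=\ell^2\sqrt n$, and define $\tilde H$ accordingly. Then $|\eta-\tilde\eta|=O(e^{-\ell^2})$. Hence $H'=\tilde H+t(H-\tilde H)$ is admissible for all complex $|t|\le n^{20}$. By (7) with $G=1$ and Cauchy's estimate in $t$, we may replace $H$ by $\tilde H$.

*Step 3: cutting off.* Put $\chi_*=\chi(n-|y|)$. Since $|y|=n(1-\bar z)/2$, (2) and (8) give $|W_0(1-\chi^2-\chi_*^2)|=O(e^{-\ell^2})$. By (7) and Lemma 2.4, we may insert the factor $\chi^2+\chi_*^2$. We treat the term with $\chi^2$ first.

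*Step 4: expanding the exponential.* Write $\tilde H=H_1+\Delta$, where $H_1=n\tilde\eta(s,1)$. Put $\operatorname{ex}_J(u)=\sum_{j<J}u^j/j!$ and $J=\ell^4$. The series $H_1+t\Delta$ is admissible for $0\le t\le1$. By Taylor's formula and (7), replacing $e^\Delta$ by $\operatorname{ex}_J(\Delta)$ costs at most
$$O(n^2)\max_{|s|=1}\|W_0\chi^2\Delta^J\|/J!.$$
We have $|\tilde\eta|=O(\ell)$ everywhere, and $\partial_z\tilde\eta$ is bounded when $\operatorname{Re}s\ge\frac12$ and $z\ge\frac12$. There are two cases.

- If $\operatorname{Re}s\ge\frac12$, then $|\Delta|=O(\ell p_1)=O(\ell^3)$ on $\mathcal D$. By (3), the norm is at most $O(\ell^3)^J$.
- If $\operatorname{Re}s\le\frac12$, then $|W_0\chi|\le e^{-c\sqrt n}$, while $\|\Delta^J\|\le n^{O(J)}$.

In both cases the cost is $O(n^{-20})$.

*Step 5: obtaining a small polynomial.* We are left with $L(\chi^2f)$, where, with $s=e^{i\theta}$,
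$$f=\frac1{2\pi}\int_{-\pi}^\pi s^{-n}\,\Omega W_0e^{H_1}\operatorname{ex}_J(\Delta)\,d\theta.$$
By Lemma 2.4, multiplication by $\operatorname{ex}_J(\Delta)$ increases norms by at most $e^{O(\ell^5)}$. Since $W=e^{n(s-1)/2}e^{-s|y|}$, each of the following changes costs at most $e^{-c\ell^6}$.

- Replace $W_0$ by $e^{n(s-1)/2}\operatorname{ex}_{\ell^6}(-s|y|)$. Here we use (2).
- Restrict the integral to $|\theta|\le\ell^3/\sqrt n$.
- Inside $\Delta$, replace each $s^l$ by $\operatorname{ex}_{\ell^6}(il\theta)$. Here $|l\theta|\le\ell^5$.

Now $\Delta$ is a $\theta$-dependent combination of $\ell^6$ fixed statistics. So the resulting polynomial $f_+$ is small.

To identify $f_+$, complete $\nu\in\mathcal D$ to mass $n$ by an atom at $y=0$. The first $n$ power sums in $n$ variables are algebraically independent, so the right side of (6) takes the value $P_n(\nu)$ at $\nu$. The estimates of Steps 2, 4 and 5 also hold pointwise at $\nu$, with $W$ in place of $W_0$ and without $\chi$. Hence $f_+=P_n+O(n^{-20})$ on $\mathcal D$, and the term with $\chi^2$ contributes $\hat L(P_n)$.

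The substitution $(s,z)\mapsto(-s,-z)$ fixes $W_0$ and $\tilde\eta$, and exchanges $\chi$ and $\chi_*$. It turns (6) into $y_1\cdots y_n=[s^n]\,\Omega(-s)We^H$. The same argument shows that the term with $\chi_*^2$ contributes $\widehat{L^*}(a_n)$. ∎

## 5 Upper bounds

**Proposition 5.1.** *We have $C_n^{[1]}\le\tilde O(n^{-1})$ and $C_n^{[3]}\le\tilde O(n^{-3})$. If $r$ is the largest even integer below $n-5n/\ell$, then*
$$C_n^{[5]}\le(1+o(1))\,C_{2,r}+\tilde O(n^{-5}).$$

*Proof.* Let $w=2t+1$ with $t\in\{0,1,2\}$. By (5), $a_n=\Sigma^{2t}a_{n-2t}/(n)_{2t}$. Lemma 3.4 and Proposition 3.3(a) give $\widehat{L^*}(a_n)\ge-\tilde O(n^{-w})$. By Proposition 4.2, it remains to bound $\hat L(P_n)$ from below. For $w=1$, the same two results give $\hat L(P_n)\ge-\tilde O(1/n)$.

Let $t\in\{1,2\}$, $N=n^{5/3}$ and $\zeta=1-1/N$. We compare $P_n$ with the $N$-tame series
$$G=\sum_{i\le t}\frac{E^{(i)}(\zeta)}{i!\,N^i}=\sum_k\omega_ka_k,\qquad\omega_k=\sum_{i\le t}\binom kiN^{-i}\zeta^{k-i}\in[0,1].$$
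Thus
$$P_n=G+\sum_{k\le n}(1-\omega_k)a_k-\sum_{k>n}\omega_ka_k.\tag{9}$$

*The first sum.* By Taylor's formula and (5), it equals
$$\frac{(-1)^{t+1}}{t!}\,\Sigma^{t+1}\int_\zeta^1(1-z)^tP_{n-t-1}(z)\,dz.$$
By Lemma 3.4, the integral is $O(N^{-t-1})$ on $\mathcal D$. Since $t+1\le w-1$, Proposition 3.3(a) bounds the contribution by $\tilde O(N^{-t-1})=\tilde O(n^{-w})$.

*The second sum.* Split it into ranges $K<k\le2K$, with $K=n,2n,4n,\dots$, until $K\ge N\ell^2$. The remainder is tame and is $O(n^{-20})$ on $\mathcal D$. By (5), each range, with its minus sign, equals $\Sigma^{2t}F_K$, where
$$F_K=-\sum_{K<k\le2K}\frac{\omega_ka_{k-2t}}{(k)_{2t}}.$$
This series is $K$-tame. By Lemma 3.4, $-O(K^{-2t-1})\le F_K\le O(K^{-2t})$ on $\mathcal D$. Proposition 3.3(a) gives
$$\hat L(\Sigma^{2t}F_K)\ge-\tilde O(K^{-2t-1}+K^{1-2t}n^{-2}),$$
and these bounds sum to $-\tilde O(n^{-w})$.

*The term $G$.* Define univariate functions of $y=1-x$ by
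$$\alpha=x+\frac yN,\quad\psi=\frac y{N\alpha},\quad u=y\psi,\quad\phi=\psi\Big(1-\frac x{1+\sqrt{1+y/N}}\Big),\quad\gamma=\frac{xu}\alpha.$$
They are $N$-tame, as are $\alpha^{\pm1/2}$ and $E(\zeta)^{1/2}$. Direct calculation gives
$$1-\psi=(1-\phi)^2+\gamma,\qquad0\le\phi,\gamma\le\psi\le y\ \text{ on }[0,1].$$
The formal identities below may be checked at $\nu=\sum_i\delta_{y_i}$, with arbitrarily many atoms. There $E(\zeta)=\prod_i\alpha_i$ and $G=E(\zeta)\pi_t(\psi)$, where $\pi_m=\sum_{i\le m}(-1)^ie_i$ and $e_i$ is the elementary symmetric polynomial. Write
$$\pi_t(\psi)=\sum_{|S|\le t}\Big(\prod_{i\in S}\gamma_i\Big)\,\pi_{t-|S|}\big((\phi_i)_{i\notin S}\big)^2+\mathcal R.\tag{10}$$
This expansion is a variant of the identity that Polak [11] uses to lift Boolean squares.

Regard the pairs $(\phi_i,\gamma_i)$ as independent variables. If at most $t$ of them are nonzero, both the left side and the sum equal $\prod_i((1-\phi_i)^2+\gamma_i)$. So $\mathcal R$ is a fixed combination of sums, over at least $t+1$ distinct indices, of monomials in these pairs.

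Take $t+1$ of the indices as marks. Since $\alpha\psi=y/N$, we get $E(\zeta)\mathcal R=N^{-t-1}\Sigma^{t+1}F$ for a tame $F$. The sums over the other indices are polynomials in integrals $\int\phi^a\gamma^bd\nu\le p_1$, with $a+b\ge1$. Hence $F=\tilde O(1)$ on $[0,1]^{t+1}\times\mathcal D$, and $\hat L(E(\zeta)\mathcal R)=\tilde O(N^{-t-1})$.

Next, $\alpha\gamma=xu=xy^2/(N\alpha)$. After multiplication by $E(\zeta)$, the terms of (10) with $|S|=j$ therefore sum to $\Sigma^j(y_1\cdots y_j\,x_1\cdots x_jF^2)$, for a tame $F$. For $j\le1$ we apply Proposition 3.3(b), using $x=x^2+g$. This finishes the case $w=3$.

For $w=5$ there is also the term with $j=2$. Apply Proposition 3.3(b) with $s=x_1x_2+C_{2,r}$. This gives
$$\hat L(G)\ge-\tfrac12C_{2,r}\,\hat L(Z)-\tilde O(n^{-5}),\qquad Z=\Sigma^2\big(\psi_1\psi_2E(\zeta)\big).$$

*The weight $Z$.* It remains to prove $\hat L(Z)\le2+o(1)$. We have $\alpha\le e^{-2u}$ on $[0,1]$. If $\alpha\le e^{-2}$, this follows from $u\le1$. Otherwise $2u\le2e^2y/N\le\zeta y$, and $\alpha=1-\zeta y\le e^{-\zeta y}$.

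Put $X=\int u\,d\nu$. Then $E(\zeta)\le e^{-2X}$ on $\mathcal D$, and exponentials of bounded multiples of $X$ are tame. Write $F\preceq F'$ for $\hat L(F)\le\hat L(F')+o(1)$. Three applications of Proposition 3.3(a), each with error $\tilde O(N/n^2)$, give
$$\begin{aligned}Z&\preceq\Sigma^2\big(\psi_1\psi_2\,e^{1-X-u_2}\,e^{1-(X+u_1+u_2)/2}\big)=\Sigma\big(\psi_1\,Xe^{1-X}\,e^{1-(X+u_1)/2}\big)\\&\preceq\Sigma\big(\psi_1\,e^{1-(X+u_1)/2}\big)=Xe^{1-X/2}\preceq2.\end{aligned}$$
Since $\hat L(1)=L(\chi^2)\le1$, the proof is complete. ∎

## 6 The bivariate constant

The order $r^{-4}$ in the next statement follows from [3]; what we add is the existence of the limit. We include a proof of both. Chebyshev substitutions similar to the one below also appear in [15].

**Proposition 6.1.** *The limit $\kappa=\lim r^4C_{2,r}$ exists and is positive and finite.*

*Proof.* *Lower bound.* Suppose that
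$$x_1x_2+\delta^2=|F_0|^2+g_1|F_1|^2+g_2|F_2|^2,$$
with vector-valued polynomials $F_i$ of degree at most $r$. By Chebyshev's inequality, a bound on $[r^{-2},\frac12]$ for such a polynomial extends to $[0,\frac12]$ with a constant loss. Applied to $(f(t)-f(0))/t$, this shows that $|f(t)|\le a\sqrt t+b$ on $[0,\frac12]$ implies $|f'(0)|=O(ar+br^2)$.

From $|F_0|\le\sqrt{x_1x_2}+\delta$ we obtain, at the origin,
$$|F_0|\le\delta,\qquad|\partial_iF_0|=O(r^2\delta),\qquad|\partial_1\partial_2F_0|=O(r^2+r^4\delta).$$
Also $|F_1|=O(\sqrt{x_2}+r\delta)$ for $r^{-2}\le x_1\le\frac12$, and hence for $x_1=0$. So at the origin $|F_1|=O(r\delta)$ and $|\partial_2F_1|=O(r+r^3\delta)$, and symmetrically for $F_2$. Comparing coefficients of $x_1x_2$ gives $1=O(r^2\delta+r^4\delta^2)$. Thus $C_{2,r}\ge cr^{-4}$.

*Rescaling.* Let $m$ be odd with $3\le m\le r^{1/4}$, and write $x=\sin^2\theta$. The polynomial $\varphi(x)=\sin^2m\theta$ has degree $m$ and satisfies
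$$\varphi-\varphi^2=(x-x^2)\,U_{m-1}(1-2x)^2.$$
Substitute it into an optimal certificate. With $b=\varphi/m^2$, this gives
$$b(x_1)b(x_2)+m^{-4}C_{2,r}\in M_{2,mr}.$$

We have $b=xk^2$, where $k=\frac1m\sum_{|j|<m/2}\cos2j\theta$ is a polynomial in $x$. On $[0,1]$, it satisfies $4x/m\le1-k\le m^2x$ and $2/m\le1+k\le2$. Hence $x-b=x^2h$ for a polynomial $h$ with $8m^{-2}\le h\le2m^2$ on $[0,1]$.

Approximate $\sqrt h$ by a polynomial of degree $r/8$ in $h$, using Bernstein's theorem. This gives $x-b=f^2+\epsilon$, with $\deg f\le mr/8$ and $|\epsilon|\le\tau=e^{-c\sqrt r}$ on $[0,1]$. With subscripts indicating the variable,
$$x_1x_2=b_1b_2+f_1^2x_2+b_1f_2^2+\epsilon_1x_2+b_1\epsilon_2.$$
The identity
$$2\tau(\tau+\epsilon_1x_2)=(\epsilon_1+\tau x_2)^2+(\tau^2-\epsilon_1^2)+\tau^2(1-x_2^2)$$
shows that $\tau+\epsilon_1x_2\in M_{2,mr}$, and the last term is handled in the same way. Therefore
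$$C_{2,mr}\le m^{-4}C_{2,r}+2e^{-c\sqrt r}.$$

*Convergence.* Put $\kappa_r=1+r^4C_{2,r}$, which is finite since $C_{2,r}\le1$. For even $r'\in[r^{9/8},r^{5/4}]$, take the largest odd $m\le r'/r$. Monotonicity in the degree gives
$$\kappa_{r'}\le(1+O(r^{-1/8}))\,\kappa_r.$$
Starting from a large even $r$, we reach in $j$ such steps every even integer in $[r^{1.13^j},r^{1.24^j}]$. These intervals cover all large even integers. Along any chain of steps, the factors multiply to $1+O(r^{-1/8})$. Thus $\limsup_{r'}\kappa_{r'}\le(1+O(r^{-1/8}))\kappa_r$ for every large even $r$. So the limit exists and is finite. ∎

*Proof of Theorem 1.1.* Parts 1 and 2 follow from Propositions 2.2 and 5.1, since $C_n^{[w]}$ is nonincreasing in $w$. Setting $x_3=\dots=x_n=1$ in a certificate shows, as in [1], that $C_{2,n}\le C_n$. Hence, with $r=(1-o(1))n$,
$$C_{2,n}\le C_n\le C_n^{[5]}\le(1+o(1))\,C_{2,r}+\tilde O(n^{-5}).$$
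By Proposition 6.1, both ends are asymptotic to $\kappa n^{-4}$. ∎

## 7 Further remarks: two competing obstructions

The theorem reflects two sources of error. The first is a fractional number $t$ of vanishing coordinates, which makes the product negative when $t$ lies in $(1,2)$, $(3,4)$, $(5,6)$, and so on. Depth three removes the first interval and depth five removes the second. The other source is the corner of a two-dimensional face, which costs $\kappa n^{-4}$ at every depth. Five is the first depth at which the corner dominates.

**Problem 1.** Are the lower bounds in parts 1 and 2 of Theorem 1.1 asymptotically exact?

Our proof allows all 31 blocks of depth at most five. Polak's experiments suggest that fewer may be enough.

**Problem 2.** Do the seven blocks $Q_{(n)},Q_{(n-1,1)},\dots,Q_{(n-5,5)}$ and $R_{(n-1)}$ already attain $(\kappa+o(1))n^{-4}$?

## References

1. L. Baldi, L. Slot, Degree bounds for Putinar's Positivstellensatz on the hypercube, arXiv:2302.12558.
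2. B. Barak, J. Kelner, D. Steurer, Rounding sum-of-squares relaxations, STOC 2014.
3. A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera, Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638.
4. E. de Klerk, M. Laurent, Error bounds for some semidefinite programming approaches to polynomial minimization on the hypercube, *SIAM J. Optim.* 20 (2010).
5. K. Gatermann, P. A. Parrilo, Symmetry groups, semidefinite programs, and sums of squares, *J. Pure Appl. Algebra* 192 (2004).
6. I. Gohberg, P. Lancaster, L. Rodman, *Matrix Polynomials*, Academic Press, 1982.
7. D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, *Comput. Complexity* 10 (2001).
8. I. Klep, V. Magron, J. Volčič, Sums of squares certificates for polynomial moment inequalities, arXiv:2306.05761.
9. T. Lee, A. Prakash, R. de Wolf, H. Yuen, On the sum-of-squares degree of symmetric quadratic functions, arXiv:1601.02311.
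10. D. J. Newman, T. J. Rivlin, Approximation of monomials by lower degree polynomials, *Aequationes Math.* 14 (1976).
11. S. Polak, Sum-of-squares certificates for symmetric polynomials on the hypercube: a counterexample to an optimality conjecture of De Klerk and Laurent, arXiv:2605.31169.
12. A. Raymond, J. Saunderson, M. Singh, R. R. Thomas, Symmetric sums of squares over $k$-subset hypercubes, arXiv:1606.05639.
13. L. Slot, M. Laurent, Improved convergence analysis of Lasserre's measure-based upper bounds for polynomial minimization on compact sets, *Math. Program.* 193 (2022).
14. D. R. Wilhelmsen, A Markov inequality in several dimensions, *J. Approx. Theory* 11 (1974).
15. Positive polynomials on the sphere: average-case degree bounds for sum-of-squares representations, arXiv:2612.39852.
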